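\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\xstar}{x^\star}
\newcommand{\zstar}{z^\star}
\newcommand{\fedsplit}{\texttt{FedSplit}}
\newcommand{\solver}{\mathtt{prox\_update}}
\DeclareMathOperator{\prox}{\mathbf{prox}}

\begin{document}

\begin{center}
{\Large\bf A parallelogram proof of the \fedsplit{} convergence theorem}

\vspace*{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Pathak and Wainwright showed that for smooth, strongly convex losses,
the \fedsplit{} algorithm converges geometrically, down to a floor
proportional to the error of its local solvers. Their proof imports a
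sharp contraction theorem for reflected proximal operators, which in
turn rests on conjugate duality and cocoercivity. We give a
self-contained proof of about one page, with the same hypotheses and
constants. We write each client's error as a sum of two vectors, and
observe that the local update flips the sign of one of them and scales
both by the contraction factor. Comparing the values of the loss at the
corners of a parallelogram shows that the sign flip cannot lengthen the
sum.
\end{abstract}

\section{Introduction}

In federated optimization, $m$ clients cooperate through a server to
solve the problem
\begin{align}
\label{eq:problem}
\text{minimize} \quad \sum_{j=1}^m f_j(x), \qquad x \in \R^d,
\end{align}
where the loss $f_j$ is known only to client $j$. The \fedsplit{}
algorithm of Pathak and Wainwright~\cite{PW} attacks this problem by
Peaceman--Rachford splitting~\cite{PR,LM}. Their main
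result~\cite[Theorem~1]{PW} concerns smooth, strongly convex losses
with condition number $\kappa$. It says that if each local proximal
problem is solved to accuracy $b$, then the server's iterates approach
the minimizer at the geometric rate $1 - 2/(\sqrt{\kappa}+1)$, up to an
error of $(\sqrt{\kappa}+1)b$.

Later papers have related \fedsplit{} to other federated and
primal--dual methods~\cite{MSHY,ZNK}. The hard part of its analysis is
older: it is the sharp contraction factor of a reflected proximal
operator, due to Giselsson and Boyd~\cite{GB}. That result is cited
without proof in~\cite{PW}, and it remains the basic input to recent
work on Peaceman--Rachford splitting~\cite{BR}.

The purpose of this note is to prove the whole theorem, hard part
included, directly from the definitions. The idea is a change of
variables. Given two points $x$ and $y$, and a function whose curvature
lies between $\ell$ and $L$, we solve
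\begin{align*}
x - y = u + v, \qquad \nabla f(x) - \nabla f(y) = L u + \ell v
\end{align*}
for $u$ and $v$. Two lines show that $u^\T v \geq 0$. The local step of
\fedsplit{} multiplies $u$ and $v$ by scalars, so the rate can then be
read off from two coefficients. We use no conjugate functions,
cocoercivity, second derivatives or fixed point theorem, and no step of
the proof relies on a cited result.

The contribution is the argument, and not the inequalities that it
establishes. In the original variables, $u^\T v \geq 0$ is a classical
inequality~\cite[Theorem~2.1.12]{Nes}, whose factored form is familiar
in control theory as a sector condition~\cite{LRP}. The device of adding
four Taylor bounds around a parallelogram appears in the proof of the
Baillon--Haddad theorem by Wachsmuth and Wachsmuth~\cite[Lemma~2.1]{WW},
which is the closest earlier argument that we know.

Section~\ref{sec:existing} reviews the known routes to the theorem, for
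comparison only. Section~\ref{sec:results} states the decomposition, the
algorithm and the theorem. The complete proof occupies
Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} explains why
the one inequality on which it rests cannot be avoided.

\subsection{Notation}

\paragraph{Vectors:}
All norms are Euclidean. For $z = (z_1,\dots,z_m) \in (\R^d)^m$, we write
$\|z\|^2 = \sum_j \|z_j\|^2$ and $\overline{z} = \frac1m \sum_j z_j$. By
the Cauchy--Schwarz inequality, $\|\overline z\| \leq \|z\|/\sqrt m$.

\paragraph{Curvature bounds:}
If a differentiable function $f \colon \R^d \to \R$ is $\ell$-strongly
convex and $L$-smooth (that is, $\nabla f$ is $L$-Lipschitz), then
\begin{align}
\label{eq:curvature}
\frac{\ell}{2}\|h\|^2 \;\leq\; f(x+h) - f(x) - \nabla f(x)^\T h
\;\leq\; \frac{L}{2}\|h\|^2 \qquad \text{for all } x, h \in \R^d.
\end{align}
The lower bound is the definition of strong convexity. The upper bound
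holds because the middle expression equals
$\int_0^1 (\nabla f(x+\tau h) - \nabla f(x))^\T h \, d\tau$, and the
integrand is at most $L\tau\|h\|^2$.

\paragraph{Proximal operators:}
For a convex differentiable $f$ and a stepsize $s>0$, the point
$p = \prox_{sf}(w)$ is the unique minimizer of
$s f(\cdot) + \frac12\|\cdot - w\|^2$. Setting the gradient to zero
shows that it is characterized by
\begin{align}
\label{eq:prox}
p + s \nabla f(p) = w.
\end{align}

\section{Existing arguments and their ingredients}
\label{sec:existing}

Let $f$ be $\ell$-strongly convex and $L$-smooth, fix $x,y \in \R^d$,
and put $h = x-y$ and $g = \nabla f(x) - \nabla f(y)$. Each of the
arguments below supplies the estimate
\begin{align}
\label{eq:contraction}
\|h - s g\| \leq \rho\, \|h + s g\|, \qquad \text{where} \quad
s = \frac{1}{\sqrt{\ell L}}, \quad \kappa = \frac{L}{\ell}, \quad
\rho = \frac{\sqrt\kappa - 1}{\sqrt\kappa + 1}.
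\end{align}
In view of~\eqref{eq:prox}, this says that the reflected operator
$2\prox_{sf} - I$ is $\rho$-Lipschitz.

\subsection{Arguments by conjugate duality}

Giselsson and Boyd~\cite[Propositions~1 and~2, Theorem~1]{GB} identify
$\prox_{sf}$ with the gradient of the conjugate of
$sf + \frac12\|\cdot\|^2$. They show that
$\prox_{sf} - (1+sL)^{-1} I$ is cocoercive, and convert this property
into a Lipschitz bound for the reflection. Behind these steps lie the
duality between smoothness and strong convexity and the Baillon--Haddad
theorem~\cite{BH}; see~\cite[Theorem~18.15]{BC}. The proof
in~\cite{PW} then composes two reflections on a product space, obtains a
fixed point from the contraction principle, and shows separately that
its average solves problem~\eqref{eq:problem}.

\subsection{Arguments by the sector inequality}

Control-theoretic analyses of splitting methods~\cite{NLRPJ,SFPP} take
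as given the inequality
\begin{align}
\label{eq:sector}
(L+\ell)\, g^\T h \;\geq\; \ell L \|h\|^2 + \|g\|^2.
\end{align}
This leads to the most elementary earlier route that we know. To
prove~\eqref{eq:sector}, one subtracts $\frac{\ell}{2}\|\cdot\|^2$ from
$f$, tilts the result so that $y$ becomes a minimizer, and bounds the
minimum by taking a gradient step from $x$. Exchanging $x$ and $y$ and
adding gives cocoercivity, and one then restores the quadratic and
expands~\cite[Theorems~2.1.5 and~2.1.12]{Nes}. A second expansion shows
that $\rho^2\|h+sg\|^2 - \|h-sg\|^2$ is a positive multiple of the slack
in~\eqref{eq:sector}. Wachsmuth and Wachsmuth~\cite{WW} obtain
cocoercivity differently: they add four Taylor bounds for a recentered
function, deduce that its gradient is nonexpansive, and translate back.
The shift and both expansions are still needed afterwards.

Our proof evaluates $f$ at the same auxiliary points as the textbook
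argument. The saving comes from using the displacements to those points
as coordinates from the outset. This removes the auxiliary functions,
the intermediate cocoercivity statement and both expansions.

\subsection{Arguments by diagonalization}

A folklore argument applies when $f$ is twice continuously
differentiable. In that case $g = Hh$, where $H$ is the average of the
Hessian over the segment from $y$ to $x$. This matrix is symmetric with
spectrum in $[\ell,L]$, so~\eqref{eq:contraction} follows from the
spectral theorem. To reach the hypotheses of~\cite{PW}, one must also
mollify $f$, check that the curvature bounds survive, and pass to a
limit. The decomposition of the next section does the job of this
diagonalization using first derivatives only.

\section{A two-vector decomposition and the convergence guarantee}
\label{sec:results}

\subsection{Splitting an increment}

Suppose for a moment that $f$ is a quadratic whose Hessian has only the
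eigenvalues $L$ and $\ell$. Then $x-y$ is a sum of two orthogonal
vectors, which the gradient stretches by $L$ and by $\ell$. The same is
true for a general $f$, except that the angle between the two vectors
may be acute.

\begin{proposition}
\label{prop:split}
Let $f$ satisfy the bounds~\eqref{eq:curvature}. For any
$x, y \in \R^d$, there are $u, v \in \R^d$ with
\begin{align}
\label{eq:split}
x - y = u + v, \qquad \nabla f(x) - \nabla f(y) = L u + \ell v,
\qquad \text{and} \qquad u^\T v \geq 0.
\end{align}
\end{proposition}

\noindent The proof appears in Section~\ref{sec:proof-split}.

\subsection{The procedure}

\begin{algorithm}[\fedsplit{}~\cite{PW}]
\label{alg:fedsplit}
The inputs are local solvers $\solver_j \colon \R^d \to \R^d$ and a
starting point $z^{(1)} \in (\R^d)^m$. In round $t = 1, 2, \dots$, the
server forms the average $x^{(t)} = \overline{z}^{(t)}$, and each client
$j$ computes
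\begin{align}
\label{eq:update}
z_j^{(t+1)} = z_j^{(t)}
 + 2 \Big( \solver_j\big(2x^{(t)} - z_j^{(t)}\big) - x^{(t)} \Big).
\end{align}
\end{algorithm}

We call the iteration \emph{exact} if $\solver_j = \prox_{s f_j}$ for
every $j$. In~\cite{PW}, all blocks of $z^{(1)}$ are equal; we do not
need this restriction.

\subsection{Convergence result}

Assume that each $f_j$ is $\ell_j$-strongly convex and $L_j$-smooth,
with $\ell_j > 0$, and set
\begin{align*}
\ell = \min_j \ell_j, \qquad L = \max_j L_j, \qquad
\kappa = \frac{L}{\ell}, \qquad s = \frac{1}{\sqrt{\ell L}}, \qquad
\rho = 1 - \frac{2}{\sqrt\kappa + 1}.
\end{align*}
Every $f_j$ then satisfies~\eqref{eq:curvature} with these values of
$\ell$ and $L$. By strong convexity, problem~\eqref{eq:problem} has a
unique minimizer $\xstar$. Define $\zstar \in (\R^d)^m$ by
\begin{align}
\label{eq:zstar}
\zstar_j = \xstar - s \nabla f_j(\xstar), \qquad j = 1, \dots, m.
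\end{align}
Since $\sum_j \nabla f_j(\xstar) = 0$, we have
$\overline{\zstar} = \xstar$.

\begin{theorem}[Pathak and Wainwright~\cite{PW}]
\label{thm:main}
The vector $\zstar$ is the unique fixed point of the exact iteration.
If $\|\solver_j(w) - \prox_{s f_j}(w)\| \leq b$ for every $j$ and every
$w \in \R^d$, then from any starting point, the iterates of
Algorithm~\ref{alg:fedsplit} obey
\begin{align}
\label{eq:main}
\|x^{(t+1)} - \xstar\| \leq
\Big(1 - \frac{2}{\sqrt\kappa+1}\Big)^{t}\,
\frac{\|z^{(1)} - \zstar\|}{\sqrt m} + (\sqrt\kappa + 1)\, b,
\qquad t = 1, 2, \dots.
\end{align}
\end{theorem}

\noindent Section~\ref{sec:proof-main} derives this theorem from a bound
for a single round. The same derivation gives the version with
round-dependent errors~\cite[Theorem~3]{PW}.

\paragraph{Sharpness of the constants:}
Give every client the quadratic
$f_j(x) = \frac12(\ell x_1^2 + L x_2^2)$ on $\R^2$, which is the
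extremal example of~\cite{GB}. Start every block at $(c,0)$ with
$c \geq 0$, and let every solver err by $(b,0)$. Then $\zstar = 0$, each
round maps $(c,0)$ to $(\rho c + 2b, 0)$, and
$\|x^{(t+1)} - \xstar\| = \rho^t c + (1-\rho^t)(\sqrt\kappa+1)b$. Thus
neither the rate nor the floor in~\eqref{eq:main} can be lowered.

\section{Proofs}
\label{sec:proofs}

We denote the error, the exact proximal points and the solver residuals
in round $t$ by
\begin{align*}
e^{(t)} = z^{(t)} - \zstar, \quad
p_j^{(t)} = \prox_{s f_j}\big(2x^{(t)} - z_j^{(t)}\big), \quad
r_j^{(t)} = \solver_j\big(2x^{(t)} - z_j^{(t)}\big) - p_j^{(t)}.
\end{align*}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

Both assertions follow from one inequality.

\begin{theorem}[One round with arbitrary residuals]
\label{thm:round}
For any local solvers, any starting point and any $t \geq 1$, we have
$\|e^{(t+1)}\| \leq \rho \|e^{(t)}\| + 2\|r^{(t)}\|$.
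\end{theorem}

For the exact iteration, this bound shows that $e^{(1)} = 0$ implies
$e^{(2)} = 0$, so $\zstar$ is a fixed point. The error of any fixed point
satisfies $\|e\| \leq \rho\|e\|$, so there is no other. For general
solvers, iterating the bound gives
\begin{align*}
\|e^{(t+1)}\| \leq \rho^t \|e^{(1)}\|
 + 2 \sum_{k=1}^t \rho^{t-k} \|r^{(k)}\|.
\end{align*}
This yields~\eqref{eq:main}, because
$\|x^{(t+1)} - \xstar\| = \|\overline{e}^{(t+1)}\| \leq
\|e^{(t+1)}\|/\sqrt m$, while $\|r^{(k)}\| \leq \sqrt m\, b$ and
$2/(1-\rho) = \sqrt\kappa + 1$. \qed

\subsection{Proof of Theorem~\ref{thm:round}}
\label{sec:proof-round}

We drop the index $t$ and mark the next round by a plus sign. Fix a
client $j$. Equations~\eqref{eq:prox} and~\eqref{eq:update} give the
left column below, and the definition~\eqref{eq:zstar} gives the right
column:
\begin{align*}
2\overline z - z_j &= p_j + s\nabla f_j(p_j), &
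2\overline{\zstar} - \zstar_j &= \xstar + s \nabla f_j(\xstar), \\
z_j^+ - 2r_j &= p_j - s\nabla f_j(p_j), &
\zstar_j &= \xstar - s\nabla f_j(\xstar).
\end{align*}
Subtract the columns, and apply Proposition~\ref{prop:split} to $f_j$ at
the points $p_j$ and $\xstar$. Writing $U = (1+sL)u$ and
$V = (1+s\ell)v$, and using $sL = \sqrt\kappa$ and
$s\ell = 1/\sqrt\kappa$, we get
\begin{subequations}
\label{eq:flip}
\begin{align}
2\overline e - e_j &= (1+sL)u + (1+s\ell)v = V + U, \\
e_j^+ - 2r_j &= (1-sL)u + (1-s\ell)v = \rho\,(V - U).
\label{eq:flip-out}
\end{align}
\end{subequations}
Since $U^\T V \geq 0$, we have $\|V - U\| \leq \|V+U\|$. Squaring and
summing over the clients gives
\begin{align*}
\|e^+ - 2r\|^2 \leq \rho^2 \sum_{j=1}^m \|2\overline e - e_j\|^2
= \rho^2 \Big( \|e\|^2
  + 4\,\overline{e}^{\,\T} \sum_{j=1}^m (\overline e - e_j) \Big)
= \rho^2 \|e\|^2,
\end{align*}
and the triangle inequality finishes the proof. \qed

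\subsection{Proof of Proposition~\ref{prop:split}}
\label{sec:proof-split}

Let $g = \nabla f(x) - \nabla f(y)$. If $\ell = L$,
then~\eqref{eq:curvature} makes $f$ a quadratic with $g = L(x-y)$, and
we take $u = x-y$ and $v = 0$. If $\ell < L$, the two linear equations
in~\eqref{eq:split} have a unique solution $(u,v)$.

Add the upper bounds~\eqref{eq:curvature} for the steps from $y$ to
$y+u$ and from $x$ to $x-u$. Likewise, add the lower bounds for the
steps from $y$ to $y+v$ and from $x$ to $x-v$. This gives
\begin{align*}
f(y+u) + f(x-u) - f(x) - f(y)
  &\;\leq\; (Lu - g)^\T u \;=\; -\ell\, u^\T v, \\
f(y+v) + f(x-v) - f(x) - f(y)
  &\;\geq\; (\ell v - g)^\T v \;=\; -L\, u^\T v.
\end{align*}
The left-hand sides are equal, because $y+u = x-v$ and $x-u = y+v$:
these are the other two corners of a parallelogram with diagonal from
$y$ to $x$. Hence $(L-\ell)\, u^\T v \geq 0$. \qed

\section{Discussion}
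\label{sec:discussion}

The curvature of the losses enters our estimate only through the sign of
$u^\T v$. No proof can avoid establishing that sign, because
Theorem~\ref{thm:main} implies it. To see this, suppose that $\ell < L$,
and run one exact round with a single client whose loss is
$w \mapsto f(w) - \nabla f(y)^\T w$. Here $\xstar = \zstar = y$, and the
starting point $x + sg$ is mapped to $x - sg$, where
$g = \nabla f(x) - \nabla f(y)$. The bound~\eqref{eq:main} with $t=1$
and $b=0$ then reads $\rho\|V-U\| \leq \rho\|V+U\|$, which is equivalent
to $u^\T v \geq 0$.

The argument also covers other stepsizes without a case analysis. For
any $s > 0$, the right-hand side of~\eqref{eq:flip-out} becomes
$\alpha U + \beta V$, where $\alpha = \frac{1-sL}{1+sL}$ and
$\beta = \frac{1-s\ell}{1+s\ell}$. Since $U^\T V \geq 0$, a term-by-term
comparison gives
\begin{align*}
\|\alpha U + \beta V\|^2
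= \alpha^2\|U\|^2 + 2\alpha\beta\, U^\T V + \beta^2\|V\|^2
\leq \max\{\alpha^2,\beta^2\}\, \|U+V\|^2.
\end{align*}
So Theorem~\ref{thm:round} holds with $\rho$ replaced by
$\max\{|\alpha|,|\beta|\}$, which is the factor found by Giselsson and
Boyd~\cite[Theorem~1]{GB}. It would be interesting to know whether the
same coordinates also shorten the analysis of splitting methods in which
strong convexity and smoothness belong to different terms of the
objective, as in~\cite{BR}.

\begin{thebibliography}{99}

\bibitem{BH}
J.-B. Baillon and G.~Haddad.
Quelques propri\'et\'es des op\'erateurs angle-born\'es et
$n$-cycliquement monotones.
\emph{Israel Journal of Mathematics}, 26(2):137--150, 1977.

\bibitem{BC}
H.~H. Bauschke and P.~L. Combettes.
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
Springer, second edition, 2017.

\bibitem{BR}
L.~Brice\~no-Arias and F.~Rold\'an.
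Optimal leveraging of smoothness and strong convexity for
Peaceman--Rachford splitting.
arXiv:2601.12190, 2026.

\bibitem{GB}
P.~Giselsson and S.~Boyd.
Linear convergence and metric selection for Douglas--Rachford splitting
and ADMM.
\emph{IEEE Transactions on Automatic Control}, 62(2):532--544, 2017.
arXiv:1410.8479.

\bibitem{LRP}
L.~Lessard, B.~Recht, and A.~Packard.
Analysis and design of optimization algorithms via integral quadratic
constraints.
\emph{SIAM Journal on Optimization}, 26(1):57--95, 2016.

\bibitem{LM}
P.-L. Lions and B.~Mercier.
Splitting algorithms for the sum of two nonlinear operators.
\emph{SIAM Journal on Numerical Analysis}, 16(6):964--979, 1979.

\bibitem{MSHY}
S.~Malekmohammadi, K.~Shaloudegi, Z.~Hu, and Y.~Yu.
An operator splitting view of federated learning.
arXiv:2108.05974, 2021.

\bibitem{Nes}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
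Kluwer, 2004.

\bibitem{NLRPJ}
R.~Nishihara, L.~Lessard, B.~Recht, A.~Packard, and M.~I. Jordan.
A general analysis of the convergence of ADMM.
In \emph{International Conference on Machine Learning}, pages 343--352,
2015.

\bibitem{PW}
R.~Pathak and M.~J. Wainwright.
FedSplit: An algorithmic framework for fast federated optimization.
arXiv:2005.05238, 2020.

\bibitem{PR}
D.~W. Peaceman and H.~H. Rachford, Jr.
The numerical solution of parabolic and elliptic differential equations.
\emph{Journal of the Society for Industrial and Applied Mathematics},
3(1):28--41, 1955.

\bibitem{SFPP}
J.~H. Seidman, M.~Fazlyab, V.~M. Preciado, and G.~J. Pappas.
A control-theoretic approach to analysis and parameter selection of
Douglas--Rachford splitting.
arXiv:1903.11525, 2019.

\bibitem{WW}
D.~Wachsmuth and G.~Wachsmuth.
A simple proof of the Baillon--Haddad theorem on open subsets of Hilbert
spaces.
arXiv:2204.00282, 2022.

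\bibitem{ZNK}
G.~Zhang, K.~Niwa, and W.~B. Kleijn.
Revisiting the primal-dual method of multipliers for optimisation over
centralised networks.
arXiv:2107.08809, 2021.

\end{thebibliography}

\end{document}
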